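\documentclass[12pt]{article}

\usepackage[leqno]{amsmath}
\usepackage{amsthm,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{co}[theorem]{Corollary}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\def\tr{\mathop{\rm tr}}
\newcommand{\calX}{{\cal X}}
\newcommand{\calZ}{{\cal Z}}
\newcommand{\bbR}{{\mathbb R}}

\begin{document}

\title{A short proof of marginal equivalence\\ under group invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Marginal equivalence is the property that two Bayesian models agree once their nuisance parameter has been integrated out. Kamiya proved it for a class of group models with relatively invariant priors. We obtain his theorem from one pointwise identity and the left invariance of Haar measure. His theorem on null robustness then becomes a corollary, and the factorization theorem for the dominating measure is no longer needed. We also show that relative invariance of the prior is necessary if marginal equivalence is to hold for all density generators.

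\smallskip
\noindent
{\it Key words}: density generator, Haar measure, marginal equivalence, null robustness, relatively invariant prior.

\smallskip
\noindent
{\it MSC2020}: 62F15, 62H10, 28C10.
\end{abstract}

\section{Introduction}

Integrating a nuisance parameter out of a Bayesian model leaves a joint distribution for the data and the parameter of interest. Models that leave the same one (up to a constant factor, for improper priors) are called marginally equivalent (Osiewalski and Steel \cite{OS59}). This paper gives a short proof of the general theorem on this property due to Kamiya \cite[Theorem 4.1]{K14}.

The early results concern a nuisance scale with the noninformative prior. Osiewalski and Steel showed that the density generator drops out for elliptical distributions \cite{OS57} and for $l_q$-spherical distributions \cite{OSB}. Fern\'andez, Osiewalski and Steel \cite{FOS} did the same for $v$-spherical distributions. Berger, Pericchi and Varshavsky \cite{BPV} found a related phenomenon for minimal samples in invariant models.

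Kamiya \cite{K14} replaced the scale group by a general group and allowed any relatively invariant prior. His treatment contains two calculations. The first starts from a factorization theorem for the dominating measure (Wijsman \cite[Theorem 7.5.1]{W90}) and proves null robustness, extending a result of Kamiya, Takemura and Kuriki \cite{KTK}. The second proves marginal equivalence by a substitution in a relatively invariant integral. It is the first calculation that makes the constant in the second nonzero, and finite for a right invariant prior.

Our proof absorbs the multipliers of the model and of the prior into the density generator before integrating. Likelihood times prior density then equals the required kernel times a translate of one fixed function, and the theorem follows from the definition of Haar measure. We do not claim a new mechanism. The translation is the one behind Kamiya's substitution, and a factorization of this kind is given for spherical models by Fourdrinier, Marchand and Strawderman \cite[Theorem 3.1]{FMS}. Since Kamiya's second calculation is already brief, the saving in that step alone is modest. The larger saving is that the factorization theorem is not needed at all: we check the constant directly, and we deduce null robustness from marginal equivalence.

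Section \ref{sec:models} recalls the models, and Section \ref{sec:ME} contains the theorem with its complete proof. The later sections are not used in that proof. Section \ref{sec:robust} deduces null robustness, and Section \ref{sec:converse} proves a converse. The $v$-spherical distribution serves as a running example. Affine shapes and principal component analysis (PCA) are treated in Section \ref{sec:examples}, and Section \ref{sec:remarks} closes the paper.

\section{Sampling models}
\label{sec:models}

This section recalls the setting and notation of \cite{K14}. All sets, maps and actions are taken to be measurable.

Let $H$ and $G$ be second countable, locally compact Hausdorff groups with identities $e_H$, $e_G$ and compact subgroups $H_0$, $G_0$. Write $[h]=hH_0$ and $[g]=gG_0$. A multiplier is a continuous homomorphism into $\bbR_{>0}$; it is necessarily $1$ on compact subgroups. A measure $\rho$ is relatively invariant with multiplier $\chi$ if $\rho(gB)=\chi(g)\rho(B)$ for all $g$ and $B$.

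The group $H$ acts on $\calX$, and $G$ acts on $\calX_*\subseteq\calX$. A $\sigma$-finite measure $\lambda$ with $\lambda(\calX\setminus\calX_*)=0$ is relatively invariant under both actions, with multipliers $\chi_H$ and $\chi_G$. Fix $r:\calX_*\to G$ such that $r(gx)=gr(x)$. The statistic $z(x):=r(x)^{-1}x$ is then a maximal invariant under $G$; call its range $\calZ$. Fix also $s:\calZ\to G$, and put
\[
w(x):=r(x)s(z(x)), \qquad\text{so that}\qquad w(gx)=gw(x).
\]
Both $r(x)$ and $s(z(x))$ are assumed invariant under $H_0$.

A {\it generator} is a function $f:G\to[0,\infty)$ with $f(g_0g)=f(g)$ for $g_0\in G_0$, $g\in G$, and
\begin{equation}
\label{eq:norm}
\int_{\calX_*}f(w(x))\lambda(dx)=1.
\end{equation}
We suppose that at least one exists. Each generator gives the sampling model
\begin{equation}
\label{eq:model}
p(x|[h],[g];f):=\frac{f(g^{-1}w(h^{-1}x))}{\chi_H(h)\chi_G(g)},
\end{equation}
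in which $[h]$ is of interest and $[g]$ is the nuisance parameter. Formulas containing $h^{-1}x$ are read on the set where $h^{-1}x\in\calX_*$, whose complement is $\lambda$-null. By \eqref{eq:norm} and relative invariance, \eqref{eq:model} is a probability density with respect to $\lambda$.

All models of \cite{K14} are included. That paper assumes in addition topological conditions on $\calX$, identifiability, and a factorization $\lambda=\chi_G\mu_G\otimes\nu_{\calZ}$ in the coordinates $(r,z)$, with $\mu_G$ a left Haar measure. Its $\lambda$ is $\sigma$-finite, because $\nu_{\calZ}$ there carries an everywhere positive probability density.

\begin{example}
\label{ex:v}
Let $\lambda$ be Lebesgue measure on $\bbR^n$. Let $H=\bbR^n$ act by translation, and let $G=\bbR_{>0}$ act on $\bbR^n\setminus\{0\}$ by dilation, with $H_0$ and $G_0$ trivial. Given a positive function $v$ with $v(\sigma x)=\sigma v(x)$ for $\sigma>0$, take $r(x)=\|x\|$ and $s(z)=v(z)$. Then $w=v$, and \eqref{eq:model} is the $v$-spherical density $\sigma^{-n}f(v(x-\mu)/\sigma)$.
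\end{example}

\section{Marginal equivalence}
\label{sec:ME}

We now integrate out $[g]$ against a relatively invariant prior.

Let $\mu_G$ be a left Haar measure on $G$, with modulus $\Delta_G$ given by $\mu_G(Bg)=\Delta_G(g)\mu_G(B)$. For a multiplier $m$, put $\tilde\mu_G:=m\mu_G$ and $\tilde\chi_G:=\chi_G/m$. The prior for $[g]$ is the image of $\tilde\mu_G$ under $g\mapsto[g]$, and $[h]$ independently has an arbitrary proper or improper prior $\Pi_{H/H_0}$. With respect to $\lambda\otimes\Pi_{H/H_0}$, the pair $(x,[h])$ therefore has density kernel
\[
p(x,[h]|f)=\int_G p(x|[h],[g];f)\,m(g)\,\mu_G(dg).
\]

\begin{theorem}[Kamiya {\cite[Theorem 4.1]{K14}}]
\label{th:main}
For every generator $f$,
\begin{equation}
\label{eq:main}
p(x,[h]|f)=C_f\,p(x,[h]),
\end{equation}
where
\[
p(x,[h]):=\frac{1}{\chi_H(h)\,\tilde\chi_G(r(h^{-1}x))\,\tilde\chi_G(s(z(h^{-1}x)))}
\]
and
\begin{equation}
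\label{eq:C}
C_f:=\int_G\chi_G(g^{-1})f(g^{-1})\tilde\mu_G(dg)
=\int_G\frac{\chi_G(g)f(g)}{m(g)\Delta_G(g)}\mu_G(dg).
\end{equation}
Moreover, $C_f>0$. Hence all models with $C_f<\infty$ are marginally equivalent.
\end{theorem}

The two integrals in \eqref{eq:C} are the two forms of the integrability condition in \cite{K14}. They agree by the inversion formula $\int F(g^{-1})\mu_G(dg)=\int F(g)\Delta_G(g)^{-1}\mu_G(dg)$, valid for Borel $F\ge0$ (Folland \cite[Section 2.4]{F95}), with $F=\tilde\chi_Gf$. The proof uses only the first form.

\begin{proof}
Put $F:=\tilde\chi_Gf$ and $a:=w(h^{-1}x)$. As $\tilde\chi_G$ is a homomorphism,
\begin{equation}
\label{eq:key}
p(x|[h],[g];f)\,m(g)=p(x,[h])\,F(g^{-1}a).
\end{equation}
The last factor is a left translate of $g\mapsto F(g^{-1})$, so its $\mu_G$-integral is $C_f$. This proves \eqref{eq:main}.

By Tonelli's theorem, $\int p(x,[e_H]|f)\lambda(dx)=\tilde\mu_G(G)>0$, so $C_f\neq0$.
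\end{proof}

\begin{rem}
\label{rem:unnormalized}
The normalization \eqref{eq:norm} and the measure $\lambda$ enter only in the last sentence of the proof. Without them, \eqref{eq:main} and \eqref{eq:C} still hold, with $C_f\in[0,\infty]$.
\end{rem}

\begin{example}
\label{ex:v-ME}
{\bf (Continuing Example \ref{ex:v}.)}
Take $\mu_G(d\sigma)=d\sigma/\sigma$ and $m(\sigma)=\sigma^\alpha$. With $a=v(x-\mu)$, identity \eqref{eq:key} reads
\[
\sigma^{\alpha-n}f(a/\sigma)=a^{\alpha-n}\cdot(a/\sigma)^{n-\alpha}f(a/\sigma).
\]
The kernel is thus proportional to $v(x-\mu)^{\alpha-n}$ whenever $\int_0^\infty u^{n-\alpha-1}f(u)du<\infty$. The case $\alpha=0$ is Theorem 1 of \cite{FOS}.
\end{example}

\section{Robustness of invariant statistics}
\label{sec:robust}

This section recovers Theorem 3.1 of \cite{K14} from the right invariant case of Theorem \ref{th:main}. Finding the distribution of a maximal invariant by integration over the group is classical (Bondar \cite{B76}, Andersson \cite{A82}, Wijsman \cite{W90}). The auxiliary function $\varphi$ below is the usual device for constructing a quotient measure.

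Put $\delta:=\chi_G\Delta_G$, and let $\mu_R:=\mu_G/\Delta_G$, which is a right Haar measure. Choose $\varphi\ge0$ on $G$ with $\int\varphi\,d\mu_R=1$, and define a measure on $\calZ$, not involving $f$, by
\[
\nu(B):=\int_{z^{-1}(B)}\frac{\varphi(r(x))}{\delta(r(x))}\lambda(dx).
\]
If $\lambda=\chi_G\mu_G\otimes\nu_{\calZ}$ as in \cite{K14}, then $\nu(B)=\nu_{\calZ}(B)\int\varphi\,d\mu_R=\nu_{\calZ}(B)$.

\begin{co}
\label{co:null}
The number $c:=\int_Gf\chi_G\,d\mu_G$ is finite, positive and the same for all generators. If $x$ has density $p(x|[e_H],[g];f)$, then $z(x)$ has density $c/\delta(s(z))$ with respect to $\nu$, whatever $f$ and $[g]$ are.
\end{co}

\begin{proof}
For $m=1/\Delta_G$ and $h=e_H$, Theorem \ref{th:main} says
\[
\int_G\frac{f(g^{-1}w(x))}{\chi_G(g)}\mu_R(dg)=\frac{c}{\delta(r(x))\,\delta(s(z(x)))}.
\]
Multiply by $\varphi(r(x))$ and integrate with respect to $\lambda$ over the $G$-invariant set $z^{-1}(B)$. By Tonelli's theorem and the substitution $x=gy$, the left side becomes
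\[
\int_{z^{-1}(B)}f(w(y))\left\{\int_G\varphi(g\,r(y))\mu_R(dg)\right\}\lambda(dy).
\]
The inner integral is $1$ by right invariance. Hence, with $0\cdot\infty=0$,
\begin{equation}
\label{eq:null}
\int_{z^{-1}(B)}f(w(y))\lambda(dy)
=\int_Gf\chi_G\,d\mu_G\cdot\int_B\frac{\nu(dz)}{\delta(s(z))}.
\end{equation}
For $B=\calZ$ the left side is $1$, so both factors on the right are finite, positive and independent of $f$. Finally, if $x$ has density $p(x|[e_H],[g];f)$, then $y=g^{-1}x$ has density $f(w(y))$ and $z(y)=z(x)$. Thus \eqref{eq:null} is the probability that $z(x)\in B$.
\end{proof}

In particular, $C_f<\infty$ is automatic for the right invariant prior. Also, if $x$ has density $p(x|[h],[g];f)$, then $h^{-1}x$ has density $p(\,\cdot\,|[e_H],[g];f)$. A statistic invariant under both groups is a function of $z(h^{-1}x)$, so its distribution is free of $f$. These are Remark 4.2 and Corollary 3.4 of \cite{K14}.

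\begin{example}
{\bf (Continuing Example \ref{ex:v}.)}
Here $\delta(\sigma)=\sigma^n$, and $\nu$ is surface measure on the unit sphere. For $\mu=0$, the direction $x/\|x\|$ has density $c\,v(z)^{-n}$, as found in \cite{KTK}.
\end{example}

\section{Necessity of relative invariance}
\label{sec:converse}

In Section 6 of \cite{K14}, Kamiya expects that no equally general result holds for other priors. We confirm this in the following form, in which generators are not required to give identifiable models.

\begin{theorem}
\label{th:converse}
Let $[g]$ have a nonzero Radon prior $\Pi$, and let $\Pi_{H/H_0}$ be nonzero and $\sigma$-finite. Suppose that, for any two continuous generators with compact support, the kernels $\int p(x|[h],[g];f)\Pi(d[g])$ agree $\lambda\otimes\Pi_{H/H_0}$-almost everywhere up to a positive constant factor. Then $\Pi$ is relatively invariant.
\end{theorem}

\begin{proof}
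By Fubini's theorem, any two of these kernels are proportional $\lambda$-almost everywhere for some $h$. Replacing $x$ by $hx$, we get the same for $h=e_H$.

Let $\psi\ge0$ be a nonzero continuous function on $G/G_0$ with compact support, and put
\[
f(g):=\frac{\psi([g^{-1}])}{\chi_G(g)},
\qquad
I_\psi(a):=\int\psi([a^{-1}g])\Pi(d[g]).
\]
Then $I_\psi$ is continuous, and $f$ is continuous, compactly supported and left $G_0$-invariant. By Remark \ref{rem:unnormalized}, the derivation of \eqref{eq:null} applies to this $f$. Taking $B=\calZ$ shows that a positive multiple of $f$ is a generator. The kernel of $f$ at $h=e_H$ is $I_\psi(w(x))/\chi_G(w(x))$.

Fix one such function $\psi_1$ with $\int\psi_1d\Pi=1$, and put $m:=I_{\psi_1}$. For each $\psi$, there is by hypothesis a constant $k_\psi$ such that the open set $U:=\{I_\psi\neq k_\psi m\}$ has $\lambda(w^{-1}(U))=0$. If $U$ were nonempty, countably many translates $gU$ would cover $G$. The null sets $gw^{-1}(U)=w^{-1}(gU)$ would then cover $\calX_*$, contradicting \eqref{eq:norm}. So $I_\psi=k_\psi m$ everywhere, and evaluation at $e_G$ gives $k_\psi=\int\psi\,d\Pi$. That is,
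\[
\int\psi([a^{-1}g])\Pi(d[g])=m(a)\int\psi\,d\Pi,\qquad a\in G.
\]
The functions $\psi$ determine a Radon measure, so $\Pi(aB)=m(a)\Pi(B)$ for all Borel sets $B$. Choosing $B$ with $0<\Pi(B)<\infty$ shows that the continuous function $m$ is a multiplier.
\end{proof}

\begin{example}
{\bf (Continuing Example \ref{ex:v-ME}.)}
The multipliers on $\bbR_{>0}$ are the powers $\sigma^\alpha$, and dividing a relatively invariant prior by its multiplier gives a Haar measure. So the priors in Theorem \ref{th:converse} are exactly the positive multiples of $\sigma^{\alpha-1}d\sigma$, $\alpha\in\bbR$.
\end{example}

\section{Examples}
\label{sec:examples}

We return to the two matrix models of \cite[Section 5]{K14}. In both, $\calX$ is the space of real $n\times k$ matrices, $\lambda$ is Lebesgue measure and $\chi_H=1$. Only $\tilde\chi_G(w(h^{-1}x))$ has to be computed.

\subsection{Affine shapes}

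Let $n>k$, and let $\calX_*$ consist of the matrices $Y$ whose top $k\times k$ block $Y_1$ is nonsingular. The actions are $Y\mapsto Y+M$ for $M\in H=\calX$, and $Y\mapsto YE^T$ for $E\in G={\rm GL}_k$. Here $G_0={\rm O}_k$ and $\chi_G(E)=|\det E|^n$. Take $r(Y)=Y_1^T$, so that $z(Y)=YY_1^{-1}$. Let $s(Z)$ be the lower triangular Cholesky factor of $Z^T\Sigma_0^{-1}Z$, where $\Sigma_0$ is a known positive definite matrix.

Then $w(Y)w(Y)^T=Y^T\Sigma_0^{-1}Y$. For $m(E)=|\det E|^\alpha$, Theorem \ref{th:main} gives
\[
p(Y,M)=\left[\det\{(Y-M)^T\Sigma_0^{-1}(Y-M)\}\right]^{(\alpha-n)/2}.
\]
At $\alpha=0$ this is the kernel in \cite[Subsection 5.1]{K14}, with its two determinants combined.

\subsection{PCA}

Let $P\in H={\rm O}_k$ act by $X\mapsto XP^T$, with $H_0$ the diagonal sign matrices. Let $G=\bbR_{>0}$ act on nonzero matrices by dilation, so that $\chi_G(g)=g^{kn}$. For a known positive diagonal matrix $\Lambda_0$, take $r(X)=\{\tr(X\Lambda_0^{-1}X^T)\}^{1/2}$ and $s=1$. With $m(g)=g^\alpha$ we obtain
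\[
p(X,[P])=\{\tr(XP\Lambda_0^{-1}P^TX^T)\}^{(\alpha-kn)/2},
\]
which at $\alpha=0$ is the kernel in \cite[Subsection 5.2]{K14}.

\section{Concluding remarks}
\label{sec:remarks}

Both theorems of \cite{K14} come from the single identity \eqref{eq:key}. Integrating it over the group gives marginal equivalence, and a further integration over the sample space gives null robustness. The formula for the kernel uses nothing about the prior beyond its behavior under translation, and Theorem \ref{th:converse} shows that this behavior is necessary. That theorem concerns a large class of generators, and it does not exclude marginal equivalence of particular models under other priors.

\end{document}
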